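# Quantum Lipschitz Bandits with Superposed Arms: Tight Regret Even When the Worst Arm Is Charged

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing quantum algorithms for Lipschitz bandits query one classically chosen arm at a time and have regret $\tilde O(T^{d/(d+1)})$, where $d$ is the zooming dimension. We determine what is gained when the search over arms is quantum as well. In each round the learner declares a set of arms and queries it in superposition. If the round is charged the average gap in the superposition, the minimax regret is $\tilde\Theta(T^{d/(d+2)})$.

Our main results concern the conservative rule that charges the gap of the *worst* declared arm. For $K$ unstructured arms and long horizons, this rule removes any polynomial benefit of superposition. For Lipschitz rewards a polynomial benefit survives for every $d>0$, and we find its exact exponent. On the cube $[0,1]^d$ the minimax regret is $\tilde\Theta(T^{d(d+2)/(d^2+4d+2)})$. Over general doubling spaces, the two standard definitions of the zooming dimension give different minimax exponents precisely when $d>1$. One algorithm adapts to every $d$ under the sublevel definition, while no algorithm does under the annulus definition.

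## 1 Introduction

In a Lipschitz bandit, the arms form a metric space and nearby arms have similar mean rewards. The optimal classical regret is $\tilde\Theta(T^{(d+1)/(d+2)})$ for zooming dimension $d$ (Kleinberg, Slivkins, and Upfal 2019). Two costs produce this rate. At accuracy $r$ there are about $r^{-d}$ candidate regions, and each takes $r^{-2}$ samples to evaluate.

Yi, Kang, and Li (2026) used quantum Monte Carlo (QMC) to reduce the second cost to $r^{-1}$. Their algorithms Q-LAE and Q-Zooming have regret $\tilde O(T^{d/(d+1)})$, and they asked whether this is optimal. The first cost is the one caused by the continuous arm space, and their algorithms still pay it in full.

Quantum search could reduce this cost, given an oracle that accepts a superposition of arms. One must then decide what a superposed round costs. Averaging the gap over the superposition is natural, but it lets the learner touch poor arms almost for free. Charging the worst arm that the learner enables leaves no such loophole. We solve the problem under both rules. Our contributions are as follows.

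- We give **Q-Walk**, which explores the zooming tree by a quantum walk. Under the average charge it is locally minimax optimal up to logarithms.
- We give **Q-Prune**, which improves polynomially on $T^{d/(d+1)}$ under the worst-arm charge, for every $d>0$.
- We prove matching lower bounds against arbitrary adaptive quantum policies. They show that the two zooming dimensions contrasted in Remark 4.1 of Yi et al. lead to different optimal rates.

**Table 1.** Exponent of $T$ in the regret. The last three rows are proved here and are tight up to logarithms. The annulus class $\mathcal Z$ and the sublevel class $\mathcal Y$ are defined in Section 3.

| Access and charge | Class | Exponent | $d=1$ | $d=2$ |
|---|---|---|---|---|
| Classical | $\mathcal Z$ | $\frac{d+1}{d+2}$ | $2/3$ | $3/4$ |
| Quantum, one arm (Yi et al.) | $\mathcal Z$ | $\frac d{d+1}$ | $1/2$ | $2/3$ |
| Superposed, worst arm | $\mathcal Z$ | $\beta_Z(d)$ | $3/7$ | $3/5$ |
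| Superposed, worst arm | $\mathcal Y$ | $\beta_Y(d)$ | $3/7$ | $4/7$ |
| Superposed, average | both | $\frac d{d+2}$ | $1/3$ | $1/2$ |

The new worst-arm exponents are

$$
\beta_Y(d)=\frac{d(d+2)}{d^2+4d+2},\qquad
\beta_Z(d)=\begin{cases}\beta_Y(d),&0<d\le1,\\[4pt] \dfrac{3d}{3d+4},&1\le d\le2,\\[8pt] \dfrac{d(d+4)}{d^2+6d+4},&d\ge2.\end{cases}
$$

## 2 Related Work

Wan et al. (2023) introduced regret minimization with quantum reward oracles and obtained $O(K\log T)$ for $K$ arms. Liu, Li, and Lui (2026) and Hu et al. (2026) proved matching lower bounds. All three select arms classically.

Superposed arms have been studied for best-arm identification by D. Wang et al. (2021) and by X. Wang et al. (2025), who consider oracles on subsets of arms. Li and Zhang (2022) allow superposed queries in convex bandits but charge regret to a separately announced point. The closest work on Lipschitz functions is Alexandru et al. (2020), who speed up global optimization almost quadratically. They assume exact function values and do not consider regret.

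Our walk builds on the electric-network framework of Belovs (2013) and its use for backtracking by Montanaro (2018). Tuning the edge weights at marked vertices comes from Piddock (2019); see also Apers, Gilyén, and Jeffery (2021). The coarse-to-fine test follows Ambainis (2012) and D. Wang et al. (2021). Using squared query amplitude as a cost appears in Belovs and Yolcu (2023).

Our lower bounds start from the inner-product method (Bennett et al. 1997; Ambainis 2002). Like Liu et al. and Hu et al., we halt a policy when it exceeds a query quota. The new ingredient is a separate quota for each value of the largest gap among the *other* declared arms.

## 3 Problem Setting and Preliminaries

### 3.1 Lipschitz Bandits

Let $(X,\mathcal D)$ be a known compact doubling metric space of diameter at most 1. The unknown mean reward $\mu:X\to[0,1]$ is 1-Lipschitz. Write $\mu^*=\max\mu$, $\Delta_x=\mu^*-\mu(x)$ and $\epsilon_j=2^{-j}$. For a finite set $P$, let $\mu_P=\max_P\mu$. The horizon $T\ge2$ is known.

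**Zooming Dimension.** Let $N_z(r)$ be the least number of balls of radius $r/3$ that cover the annulus $\{r\le\Delta_x<2r\}$. Define $N_y(r)$ likewise for the sublevel set $\{\Delta_x\le2r\}$. For $d>0$, put

$$
\mathcal Z(d,C)=\{\mu:N_z(r)\le Cr^{-d}\ \ \forall r\in(0,1]\},\qquad
\mathcal Y(d,C)=\{\mu:N_y(r)\le Cr^{-d}\ \ \forall r\in(0,1]\}.
$$

The first convention is used by Kleinberg et al. and Yi et al., and the second by Feng, Huang, and Wang (2022). Clearly $\mathcal Y(d,C)\subseteq\mathcal Z(d,C)$. On $[0,1]^d$ with $C$ large, both contain every 1-Lipschitz mean.

Hidden constants depend only on $d$, $C$ and the doubling constant. Tildes also hide powers of $\log T$.

**Covering and Packing.** A $\rho$-packing has pairwise distances at least $\rho$, and a maximal one is a $\rho$-covering. Fix a constant $a\ge1$. By doubling, a ball of radius $a\rho$ contains $O(1)$ points of a $\rho$-packing $A$. Therefore

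$$
\#\{x\in A:\Delta_x\le a\rho\}=O\big(N_y(\min\{1,a\rho\})\big).\tag{1}
$$

If $\mu\in\mathcal Z(d,C)$, summing over dyadic annuli gives, for every $u>0$,

$$
\#\{x\in A:u\le\Delta_x\le a\rho\}=O(u^{-d}).\tag{2}
$$

### 3.2 Quantum Computation

**Quantum Reward Oracle and Bandit Settings.** Each arm has a unitary

$$\mathcal O_x:|0\rangle\mapsto\sum_\omega\sqrt{P_x(\omega)}\,|\omega\rangle|y^x(\omega)\rangle$$

on a common finite register. The reward $y^x$ lies in $[0,1]$ and has mean $\mu(x)$.

In round $t$ the learner performs any quantum operation on its memory, including a measurement with finitely many outcomes. The outcomes so far form the *transcript*. The transcript determines a finite nonempty *slate* $S_t\subseteq X$. The learner supplies an arm register spanned by $S_t$, and the environment applies

$$\sum_{x\in S_t}\ \sum_{\sigma\in\{-1,0,1\}}|x,\sigma\rangle\langle x,\sigma|\otimes\mathcal O_x^{\sigma}.$$

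Let $q_t$ be the distribution that measuring the arm register would give, conditional on the transcript. The two regrets are

$$
R^{\rm avg}(T)=\sum_{t\le T}\sum_xq_t(x)\Delta_x,\qquad R^{\max}(T)=\sum_{t\le T}\max_{x\in S_t}\Delta_x .
$$

Idle branches, those with $\sigma=0$, are charged too. For singleton slates both regrets equal the usual one.

**Quantum Monte Carlo Method.**

**Lemma 3.1** (Brassard et al. 2002; Montanaro 2015). *For $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is a unitary circuit with $O(\epsilon^{-1}\log(1/\delta))$ calls to $\mathcal O_x^{\pm1}$ whose other gates do not depend on $x$. Measuring its output on input $|0\rangle$ gives an estimate within $\epsilon$ of $\mu(x)$ with probability at least $1-\delta$.*

We take $\delta=T^{-6}$ and pad the circuit to last at least $1/\epsilon$ rounds.

Our estimates often remain unmeasured, so we need a coherent version of the usual clean event. For each $x$, a rotation within $2\sqrt\delta$ of the identity removes all inaccurate estimates from the circuit's output. A *clean execution* inserts this rotation after every use of the circuit, and its inverse before every inverse use.

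At most $T$ rotations are inserted, so the state in any round changes by at most $2T^{-2}$ in trace distance. Each expected regret therefore changes by $O(1)$. We analyze clean executions throughout. The remaining failure events come from classical repetition and have total probability $O(1/T)$.

## 4 Quantum Walk Zooming Algorithm

Both algorithms use a routine that finds a near-best arm in a finite *pool* $P$. Every pool will be a $1/T$-packing, so $|P|=T^{O(1)}$.

Fix a threshold $\theta\le1$ and a depth $k=O(\log T)$. Let $P_0$ consist of one point of $P$, and let $P_i$ be a maximal $\epsilon_i$-packing of $P$ for $1\le i\le k$. These sets are the levels of a tree. The parent of a node is a nearest point of the preceding level. By doubling, each node has $O(1)$ children.

The *test* of a node $v$ at level $i$ has stages $j=1,\dots,k$. Stage $j$ computes an $\epsilon_j$-accurate estimate $\hat\mu_j$ in a fresh register. The test stops at the first $j$ with $\hat\mu_j<\theta-2\epsilon_j$. Its outcome is:

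- *drop*, if it stops at $j<i$;
- *keep*, if it stops at $j\ge i$;
- *mark*, if it never stops.

We run the test as a unitary $U_v$ on a schedule common to all nodes. Stage $j$ lasts $\tilde O(1/\epsilon_j)$ rounds and is controlled on the test not having stopped.

Call a node *reachable* if each strict ancestor is kept with positive probability. Let $W$ be the number of reachable nodes.

**Lemma 4.1.** *There is a procedure $\mathrm{Decide}(\theta,k)$, which is not given $W$, with the following properties in a clean execution, except with probability $\tilde O(T^{-4})$.*

1. *It runs $\tilde O(\sqrt W)$ tests or inverse tests. It either returns an arm of $P$ with mean at least $\theta-3\epsilon_k$ or correctly reports that $\mu_P<\theta$.*
2. *Given a cap $\overline W$, it runs $\tilde O(\sqrt{\overline W})$ tests. It remains correct provided that $\mu_P\ge\theta$ implies $W\le\overline W$.*
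3. *During stage $j$ of a test or inverse test, every non-idle branch queries an arm with mean at least $\theta-6\epsilon_j$.*

Part 3 is what controls regret: the long stages touch only good arms. Appendix A.1 gives the construction. We combine it with bisection.

> **Algorithm 1: Search$(P,\epsilon)$**
>
> 1. Set $\underline\mu=0$ and $\gamma=1$. Choose any incumbent $y\in P$.
> 2. While $\gamma>\epsilon$, run one phase:
>    - Set $\theta=\underline\mu+\gamma/2$. Take the least $k$ with $\epsilon_k\le\gamma/12$.
>    - Run Decide$(\theta,k)$ with slate $P$. Branches not executing the current test stage hold $y$ in the arm register.
>    - If an arm is returned, make it the incumbent and increase $\underline\mu$ by $\gamma/4$.
>    - Replace $\gamma$ by $3\gamma/4$.
> 3. Return $y$ and $\underline\mu$.

*Capped* Search is given $(d,C)$ and uses $\overline W=C'k\epsilon_k^{-d}$ for a large enough constant $C'$.

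**Q-Walk** runs Search$(P,1/T)$ on a maximal $1/T$-packing $P$ of $X$, and then plays $y$. All our algorithms stop when $T$ rounds have elapsed.

### 4.1 Regret Analysis

Define the instance complexity

$$\Phi_\mu(T)=\sup_{0<r\le1}\min\Big\{rT,\sqrt{N_y(r)}\Big\}.$$

**Theorem 4.2.** *On every instance, Q-Walk satisfies $\mathbb E R^{\rm avg}(T)=\tilde O(\Phi_\mu(T))$. On $\mathcal Y(d,C)$ this is $\tilde O(T^{d/(d+2)})$. With capped Search, the latter bound holds on $\mathcal Z(d,C)$.*

The proof is in Appendix A.2.

## 5 Quantum Prune-then-Walk Algorithm

Q-Walk declares its whole pool, which is expensive under the worst-arm charge. Q-Prune first removes the arms whose gaps are large compared with a coarse scale $s$. It then searches the remaining pool at a much finer scale $r$. Up to logarithms, its regret is

$$
(\text{cost of pruning to scale }s)+s\,r^{-1-d/2}+rT.\tag{3}
$$

Lipschitz continuity is what makes this useful, since one coarse estimate removes many fine candidates.

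Pruning stage $m$ works with a maximal $\epsilon_m$-packing $\mathcal A_m$ of the pool. It flags some points of $\mathcal A_m$ and deletes the closed $\epsilon_m$-balls around them from the pool. There are two ways to flag.

- **Direct elimination**, as in Q-LAE. Estimate each point of $\mathcal A_m$ to accuracy $\epsilon_m$ with singleton slates. Flag those whose estimates are more than $3\epsilon_m$ below the largest estimate.
- **Amplified elimination.** Obtain $\underline\mu$ from capped Search$(P,\epsilon_m)$. Use amplitude amplification to list points whose $\epsilon_m$-accurate estimates fall below $\underline\mu-3\epsilon_m$, as specified in Appendix B.1.

Define

$$
\psi(d)=\begin{cases}2d+2,&d\le1,\\4,&1\le d\le2,\\d+2,&d\ge2,\end{cases}\qquad
\alpha_Z=\frac d2+\frac d{\psi(d)},\qquad \alpha_Y=\frac d2+\frac d{2d+2}.
$$

Then $\beta_Z=\alpha_Z/(1+\alpha_Z)$ and $\beta_Y=\alpha_Y/(1+\alpha_Y)$.

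> **Algorithm 2: Q-Prune, parameter-free version**
>
> For budgets $b=1,2,4,\dots$:
>
> 1. Set $r=\min\{1,b/T\}$. Let $P$ be a maximal $r$-packing of $X$.
> 2. Run direct elimination for $m=1,2,\dots$, stopping before the first $m$ with $\epsilon_m<r$ or $|\mathcal A_m|>b$.
> 3. For that $m$, run Search$(P,r)$ for at most $b/\epsilon_m$ rounds. If it finishes, play its output until round $T$.

> **Algorithm 3: Q-Prune, given $(d,C)$**
>
> 1. Set $r=T^{-1/(1+\alpha_Z)}$, $s=r^{1-d/\psi(d)}$ and $K=\lceil C''r^{-d}\rceil$, for a large enough constant $C''$. Let $P$ be a maximal $r$-packing of $X$.
> 2. For $m=1,2,\dots$ while $\epsilon_m\ge s$:
>    - If $|\mathcal A_m|>K$, replace both $P$ and $\mathcal A_m$ by the same $K$ points of $\mathcal A_m$.
>    - Run direct elimination if $d\le2$, and amplified elimination otherwise.
> 3. Run capped Search$(P,r)$ and play its output until round $T$.

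### 5.1 Regret Analysis

**Theorem 5.1.** *Simultaneously for all $d,C>0$, Algorithm 2 satisfies $\mathbb E R^{\max}(T)=\tilde O(T^{\beta_Y(d)})$ on $\mathcal Y(d,C)$.*

**Theorem 5.2.** *Algorithm 3 satisfies $\mathbb E R^{\max}(T)=\tilde O(T^{\beta_Z(d)})$ on $\mathcal Z(d,C)$.*

Both are proved in Appendix B. Since $\alpha_Y\le\alpha_Z<d$, both exponents are strictly below $d/(d+1)$.

**Remark 5.3.** On $\mathcal Y$, only $O(s^{-d})$ regions survive to scale $s$. On $\mathcal Z$, there can be $s^{-d}$ poor arms hidden among $r^{-d}$ well-separated, nearly optimal ones. For $d\ge1$, removing them costs about $r^{1-d}/s$ directly and $(rs)^{-d/2}$ with amplification. This explains the changes in $\beta_Z$ at $d=1$ and $d=2$.

## 6 Lower Bounds

The following results hold for every policy, with Bernoulli rewards. Cubes carry the sup norm. Proofs are in Appendix C.

**Theorem 6.1** (average charge). *Let $\mu$ be $\frac12$-Lipschitz with values in $[\frac14,\frac12]$. Every policy has*

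$$\mathbb E R^{\rm avg}(T)\ge c\,\Phi_\mu(T)-1$$

*on some instance whose numbers $N_y(r)$ are at most a constant times those of $\mu$ at every scale. In particular, for $0<d\le d_c$ and $C$ large enough, the minimax regret over $\mathcal Y(d,C)$ on $[0,1]^{d_c}$ is $\Omega(T^{d/(d+2)})$.*

**Theorem 6.2** (worst-arm charge). *For $C$ and $T$ large enough, the minimax value of $\mathbb E R^{\max}(T)$ satisfies the following.*

- *(a) For $0<d\le d_c$, it is $\Omega(T^{\beta_Y(d)})$ over $\mathcal Y(d,C)$ on $[0,1]^{d_c}$.*
- *(b) For $d\ge1$, it is $\Omega(T^{\beta_Z(d)}/\log^4T)$ over $\mathcal Z(d,C)$ on some finite $X_T\subset[0,1]^{d_c}$, where $d_c$ depends only on $d$.*
- *(c) For $K\ge17$ unstructured arms and $T\ge K^{3/2}$, it is $\Omega(K)$.*

The spaces in (b) have doubling constants bounded independently of $T$. Since $\mathcal Y\subseteq\mathcal Z$, parts (a) and (b) together match Theorems 5.1 and 5.2 for every $d>0$. Part (c) shows that, without the metric, singleton slates are already optimal up to a logarithm at these horizons.

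Algorithm 3 is given the dimension, and this cannot be avoided.

**Theorem 6.3** (no adaptation on $\mathcal Z$). *There are constants $C,d_c$ and, for every large $T$, a finite $X_T\subset[0,1]^{d_c}$ with the following property. Any policy with $\mathbb E R^{\max}(T)\le T^{0.73}$ throughout $\mathcal Z(4,C)$ has $\mathbb E R^{\max}(T)\ge T^{0.67}$ somewhere in $\mathcal Z(2,C)$.*

Here $\beta_Z(4)=8/11<0.73$ and $\beta_Z(2)=0.6$. A policy that is optimal for $d=4$ is thus worse for $d=2$ than even the single-arm rate $T^{2/3}$.

## 7 Discussion

Quantum estimation alone does not exhaust the quantum advantage in Lipschitz bandits. Superposition over arms gives a further polynomial gain, and Table 1 gives its size. Any charge lying between the average and the worst arm also admits a gain, by Theorem 5.2.

**Comparison of Q-Walk and Q-Prune.** Q-Walk never lists the poor regions, because its tests avoid them coherently. The worst-arm charge forces the learner to exclude those regions from a classical slate. The difference between the exponents is the cost of acquiring that classical knowledge.

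**Limitations.** The upper bounds require an oracle that is coherent across arms, which is stronger access than Yi et al. assume. They concern bounded rewards and count queries, not gates. We have not optimized logarithmic factors. For $d>1$, the exponent $\beta_Z$ is tight over doubling spaces as a family, and a particular space may allow a smaller one.

## Appendix A: Analysis of Q-Walk

### A.1 Analysis of Lemma 4.1

In a clean execution, the test of $v$ has three properties:

$$
\begin{aligned}
\text{it stops at stage }j&\ \Longrightarrow\ \mu(v)<\theta-\epsilon_j,\\
\text{it reaches stage }j&\ \Longrightarrow\ \mu(v)\ge\theta-6\epsilon_j,\\
\text{it marks}&\ \Longrightarrow\ \mu(v)\ge\theta-3\epsilon_k.
\end{aligned}\tag{4}
$$

Near a threshold its outcome may still be random. We therefore include the test records in the tree on which we walk.

**The walk.** Put $L=2k+3$ and fix $\eta\in(0,1]$. Build a tree of strings, giving each child $e'$ a multiplier $\rho(e')$.

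- The empty string $\emptyset$ has the child $(v_0)$, where $v_0$ is the root node. Its multiplier is $\sqrt L$.
- A string $e$ ending in a node $v$ has a child $(e,z)$ for each basis state $z$ of the test registers. Its multiplier is $\langle z|U_v|0\rangle$.
- Suppose $e$ ends in $v,z$. If $z$ keeps, then $e$ has a child $(e,v')$ of multiplier 1 for each child $v'$ of $v$. If $z$ marks, it has one *terminal* child $(e,*)$ of multiplier $\sqrt\eta$. If $z$ drops, it has no children.

For nonterminal $e$, set

$$\psi_e=|e\rangle+\sum_{e'\text{ child of }e}\rho(e')|e'\rangle.$$

Let $\Pi_0$ and $\Pi_1$ project onto the spans of the $\psi_e$ with even and odd length $|e|$, respectively. Vectors of the same parity have disjoint supports. Define

$$V=(I-2\Pi_1)(I-2\Pi_0).$$

The even reflection uses no queries. For the odd one, encode $e$ as $|e\rangle|0\rangle|0\rangle$ and $(e,z)$ as $|e\rangle|1\rangle|z\rangle$. Then conjugate the reflection in $|+\rangle|0\rangle$ by $U_v$, controlled on the middle qubit. One step thus uses two tests.

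Let $a_e$ be the product of the multipliers leading to $e$, with $a_\emptyset=1$. The strings with $a_e\neq0$ span a subspace invariant under both reflections, and we restrict to it. The strings ending in a given node have total weight $\sum|a_e|^2\le L$. The same bound holds for their children, and for their terminal grandchildren it is $\eta L$. Hence

$$
\sum_e|a_e|^2\le4LW,\qquad \sum_{e\text{ terminal}}|a_e|^2\le\eta LW.\tag{5}
$$

**A fixed vector.** Add a source vertex as the parent of $\emptyset$, and write $e^-$ for the parent of $e$. Define

$$
p(\eta)=\min_\varphi\sum_e|a_e|^2\big(\varphi(e^-)-\varphi(e)\big)^2,\tag{6}
$$

where $\varphi$ equals 1 at the source and 0 at terminals. This is the effective conductance of the network with conductances $|a_e|^2$. The minimizer lies in $[0,1]$ and is harmonic at nonterminal strings. Using it, put

$$
f=\sum_e(-1)^{|e|}a_e\big(\varphi(e^-)-\varphi(e)\big)|e\rangle,\qquad
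g=\sum_{e\text{ nonterminal}}(-1)^{|e|}\varphi(e)a_e\psi_e .
$$

Comparing coordinates gives $|\emptyset\rangle=f+g$. Harmonicity says that $f$ is orthogonal to every $\psi_e$. Thus $Vf=f$, and $\|f\|^2=p(\eta)$.

Split $g=g_0+g_1$ by the parity of $|e|$ in its defining sum. Since $\Pi_1|\emptyset\rangle=0$, we have $\Pi_1g_0=-g_1$. It follows that $(I-V)g_0=2g$. For $A_n=\frac1n\sum_{t=0}^{n-1}V^t$ we obtain

$$
A_n|\emptyset\rangle=f+\frac{(I-V^n)g_0}{2n}.\tag{7}
$$

The last term is orthogonal to $f$. By (5), its squared norm is at most $4LW/n^2$.

An *attempt* prepares a uniform superposition of $t\in\{0,\dots,n-1\}$, applies $V^t$ to $|\emptyset\rangle$, and measures whether the counter is still in the uniform state. It uses $O(n)$ tests. On success it leaves the unnormalized state (7).

**Two bounds on $p$.** Suppose $\mu_P\ge\theta$. Choose $v_k\in P_k$ within $\epsilon_k$ of a best arm of $P$. Its level-$i$ ancestor is within $2\epsilon_i$ of that arm. By (4), no node on this path is ever dropped, and $v_k$ is always marked.

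Take $\eta=1$. Send one unit of flow from the source to $\emptyset$, and send $|a_e|^2/L$ into each nonempty string $e$ that follows this path. This is a unit flow to the terminals. There are at most $L$ string lengths, each of total weight at most $L$. The flow therefore has energy at most $1+L\cdot L/L^2=2$. By Thomson's principle,

$$\mu_P\ge\theta\ \Longrightarrow\ p(1)\ge\tfrac12.\tag{8}$$

Next let $\tau(\eta)$ be the squared norm of $f$ on terminals. Using the minimizer for $\eta$ as a trial function for $2\eta$ gives $p(2\eta)\le p(\eta)+\tau(\eta)$. Put $I_0=\lceil\log_2(10L(k+1)|P|)\rceil$. The trial function equal to 1 off the terminals gives $p(2^{-I_0})\le1/10$, by (5). Therefore

$$\sum_{i=1}^{I_0}\tau(2^{-i})\ge p(1)-\tfrac1{10}.\tag{9}$$

**The procedure.** Let $\ell=\lceil300\ln T\rceil$. For $n=2,4,8,\dots$, Decide does the following.

1. It makes $\ell$ attempts with $\eta=1$. If fewer than $\ell/3$ succeed, it reports $\mu_P<\theta$.
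2. It makes $\ell$ attempts for each $\eta=2^{-1},\dots,2^{-I_0}$, measuring the string after each success. If it sees a terminal, it returns that string's last node.

A returned arm is correct by (4). By (7), (8) and Hoeffding's inequality, an iteration makes a false report with probability at most $T^{-4}$.

Consider the first $n$ with $n^2\ge160I_0LW$. The squared error in (7) is then at most $1/(40I_0)$. There are two cases.

- If $p(1)\le1/5$, an attempt in step 1 succeeds with probability below $1/4$. Step 1 ends the procedure except with probability $e^{-\ell/72}\le T^{-4}$.
- If $p(1)>1/5$, an attempt in step 2 yields a terminal with probability at least $\tau(\eta)/2-1/(40I_0)$. By (9), these probabilities sum over $\eta$ to at least $1/40$. Step 2 fails with probability at most $e^{-\ell/40}\le T^{-4}$.

This proves part 1. For part 2, report $\mu_P<\theta$ after an inconclusive iteration with $n^2\ge160I_0L\overline W$. If that report would be false, then $W\le\overline W$, so the procedure has already ended with the stated probability.

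For part 3, let $G_v$ be the span of the records $z$ with $\langle z|U_v|0\rangle\ne0$. The odd reflection applies $U_v^\dagger$ only to vectors in $G_v$. Since $|0\rangle\in U_v^\dagger G_v$, it applies $U_v$ only to vectors in $U_v^\dagger G_v$. Stages $j,\dots,k$ use the first $j-1$ registers only as controls. During stage $j$, in either direction, those registers therefore hold a prefix of a possible record, and (4) applies. ∎

### A.2 Analysis of Theorem 4.2

**Lemma A.1.** *Suppose $\epsilon\ge1/T$ and $\mu^*-\mu_P\le\epsilon$. Except with probability $\tilde O(T^{-4})$, Search$(P,\epsilon)$ returns $y$ and $\underline\mu$ with*

$$\mu_P-\epsilon\le\underline\mu\le\mu(y).$$

*On $\mathcal Y(d,C)$ it uses $\tilde O(\epsilon^{-1-d/2})$ rounds. Capped Search has the same guarantees on $\mathcal Z(d,C)$.*

*Proof.* Since $3\epsilon_k\le\gamma/4$, either correct answer of Decide preserves the invariant

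$$\underline\mu\le\mu(y)\le\mu_P\le\underline\mu+\gamma.$$

In each phase $\epsilon<\gamma<24\epsilon_k$. Consequently

$$\mu^*\le\theta+36\epsilon_k,\qquad \Delta_y\le48\epsilon_k.\tag{10}$$

By (4), a node that can be kept at level $i$ has gap at most $42\epsilon_i$. Each node has $O(1)$ children, so (1) gives

$$W=O\Big(\sum_{i\le k}N_y(\min\{1,42\epsilon_i\})\Big).\tag{11}$$

On $\mathcal Y(d,C)$ this is $O(\epsilon_k^{-d})$.

If $\mu_P\ge\theta$, a node that can be kept also has gap above $\epsilon_k$, by (4). On $\mathcal Z(d,C)$, bound (2) then gives $W=O(k\epsilon_k^{-d})$, so the cap is valid.

There are $O(\log T)$ phases, and a test lasts $\tilde O(1/\epsilon_k)$ rounds. The round bound follows from Lemma 4.1. ∎

*Proof of Theorem 4.2.* By (10) and part 3 of Lemma 4.1, each round in stage $j$ has average gap at most $48\epsilon_j$. A whole test therefore costs $\tilde O(1)$ regret.

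A test lasts at least $1/\epsilon_k$ rounds, so a phase starts at most $1+T\epsilon_k$ tests. Its regret is

$$\tilde O\big(\min\{\sqrt W,\,1+T\epsilon_k\}\big).$$

Bound (11) by $k+1$ times its largest term. The radius in that term is at least $\epsilon_k$, so the display is $\tilde O(\Phi_\mu(T))$. With the cap, it is instead $\tilde O(\min\{\epsilon_k^{-d/2},1+T\epsilon_k\})=\tilde O(T^{d/(d+2)})$.

Sum over the $O(\log T)$ phases. Playing the final arm adds at most 2. ∎

## Appendix B: Analysis of Q-Prune

### B.1 Analysis of a Pruning Stage

We first specify amplified elimination. Suppose all pool gaps are at most $16\epsilon_m$, and that $\underline\mu\in[\mu_P-\epsilon_m,\mu_P]$. A point that can be flagged has gap above $2\epsilon_m$. By (2), there are at most $h$ such points, for a known $h=O(\epsilon_m^{-d})$ with $1\le h\le|\mathcal A_m|$.

Prepare the uniform superposition over $\mathcal A_m$ and compute the estimate and the flag. The flag has probability $\sin^2\phi\le h/|\mathcal A_m|$. Let $n$ be the largest odd integer at most $\sqrt{|\mathcal A_m|/h}$. Then $n\phi\le\pi/2$ and $n^2\ge|\mathcal A_m|/(9h)$.

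Apply $(n-1)/2$ amplitude amplification steps. They multiply the flagged component by $\sin(n\phi)/\sin\phi\ge2n/\pi$. A measurement thus returns any given always-flagged point, with its flag, with probability at least $1/(23h)$.

Repeat $\lceil23h\ln(KT^2)\rceil$ times and record the flagged points seen. This lists all always-flagged points except with probability $T^{-2}$. It uses $\tilde O(\sqrt{Kh})$ QMC circuits.

**Lemma B.1.** *In either algorithm, after stages $1,\dots,m-1$,*

$$\mu^*-\mu_P\le r\qquad\text{and}\qquad\max_{x\in P}\Delta_x\le16\epsilon_m.$$

*Proof.* Both statements hold for $m=1$. Assume them before an executed stage $m$, so that $\epsilon_m\ge r$.

In Algorithm 3, bound (2) shows that fewer than $K$ points of $\mathcal A_m$ have gap at least $r$, if $C''$ is large enough. Retaining any $K$ points therefore preserves both statements.

Both flagging methods compare estimates with a benchmark in $[\mu_P-2\epsilon_m,\mu_P+\epsilon_m]$. A flagged point has mean below $\mu_P-\epsilon_m$, so its ball contains no best arm of $P$. Every point of $\mathcal A_m$ with mean below $\mu_P-6\epsilon_m$ is flagged.

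A surviving arm is within $\epsilon_m$ of an unflagged point. Its gap is thus at most $7\epsilon_m+r\le16\epsilon_{m+1}$. ∎

### B.2 Analysis of Theorem 5.1

*Proof.* Fix a budget $b$. Each executed stage runs at most $b$ QMC circuits. By Lemma B.1, each circuit costs $\tilde O(1)$ regret and the truncated Search costs at most $16b$. If Search finishes, its output has gap at most $2r$ and costs at most $2b$ thereafter. The total regret through budget $b$ is therefore $\tilde O(b)$.

When pruning stops, either $\epsilon_m<r$, or $b<|\mathcal A_m|=O(\epsilon_m^{-d})$ by (1). Hence $\epsilon_m=O(\max\{r,b^{-1/d}\})$. By Lemma A.1, Search finishes once $b$ exceeds a polylogarithmic multiple of

$$\max\{r,b^{-1/d}\}\,r^{-1-d/2}.$$

This expression is nonincreasing in $b$, and it equals $b$ at $b=T^{\beta_Y}$. The last budget is therefore $\tilde O(T^{\beta_Y})$. ∎

### B.3 Analysis of Theorem 5.2

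*Proof.* After pruning, every pool gap is at most $16s$. By Lemma A.1, the final Search costs $\tilde O(sr^{-1-d/2})=\tilde O(r^{-\alpha_Z})$. Playing its output costs at most $2rT=2r^{-\alpha_Z}$. It remains to bound the pruning term in (3).

For direct elimination, separate the gaps below $r$ and apply (2) to each remaining dyadic range. This gives

$$\sum_{x\in\mathcal A_m}\Delta_x\le Kr+\sum_{\substack{u=2^jr\le16\epsilon_m\\ j\ge0}}O(u^{1-d})=\tilde O\big(r^{1-d}+\epsilon_m^{1-d}\big).$$

Each point is played $\tilde O(1/\epsilon_m)$ times, so pruning costs $\tilde O(r^{1-d}/s+s^{-d})$. For $d\le1$ the second term dominates and equals $r^{-\alpha_Z}$. For $1\le d\le2$ the first dominates and equals $r^{-3d/4}=r^{-\alpha_Z}$.

For $d>2$, computing the benchmark in stage $m$ costs $\tilde O(\epsilon_m^{-d/2})$. Listing the flagged points costs $\tilde O(\sqrt{Kh})$. Over all stages this is $\tilde O((rs)^{-d/2})=\tilde O(r^{-\alpha_Z})$.

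Finally, $r^{-\alpha_Z}=T^{\beta_Z}$. ∎

## Appendix C: Analysis of the Lower Bounds

All means in this appendix lie in $[\frac14,\frac34]$. The oracle for mean $p$ rotates a qubit by the angle $\arcsin\sqrt p$ and copies it to the reward register. Oracles for means $p$ and $p'$ differ in norm by at most $2|p-p'|$, and so do their inverses.

### C.1 A Change of Measure

A *halting rule* may stop a policy before a query, based on its transcript. Suppose each executed round also receives a *type* determined by its transcript. For $A\subseteq X$, let $M_l(A)$ be the sum of $q_t(A)$ over executed rounds of type $l$.

**Lemma C.1.** *Suppose $\mu$ and $\mu'$ agree outside $A$ and $\|\mu-\mu'\|_\infty\le\xi$. Use the same policy, halting rule and types for both. For every event $E$ of the halted transcript,*

$$|\mathbb P_\mu(E)-\mathbb P_{\mu'}(E)|^2\le4\xi\sum_l\sqrt{\mathbb E_\mu M_l(A)\;\mathbb E_{\mu'}M_l(A)}.$$

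*The same holds if the instances, set, rule, types and event are drawn jointly at random in advance, with probabilities and expectations averaged over that draw.*

*Proof.* Purify the learner's operations. Let $\chi_h$ and $\chi'_h$ be the unnormalized states at transcript $h$ under the two instances. Track $F=\sum_h\langle\chi_h|\chi'_h\rangle$, summed over current and halted transcripts. Initially $F=1$, and the learner's operations preserve $F$.

Let $\Pi_A$ project the arm register onto $A$. The two query operators commute with $\Pi_A$ and agree on its kernel. A query at $h$ therefore changes $F$ by at most $2\xi\|\Pi_A\chi_h\|\|\Pi_A\chi'_h\|$.

Summing $\|\Pi_A\chi_h\|^2$ over queries of type $l$ gives $\mathbb E_\mu M_l(A)$. By Cauchy–Schwarz, $|1-F|$ ends at most half the claimed bound. The squared trace distance of the final pure states is $1-|F|^2\le2|1-F|$.

The averaged statement follows from Jensen's inequality and another use of Cauchy–Schwarz. ∎

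### C.2 Analysis of Theorem 6.1

*Proof.* Choose $r$ attaining at least half of $\Phi_\mu(T)$. Let $y_1,\dots,y_n$ be a maximal $12r$-packing of $\{\Delta\le2r\}$. By doubling, $n=\Omega(N_y(r))$. If $n<4$, then $\Phi_\mu(T)=O(1)$ and the claim is trivial. Otherwise $r\le1/12$. Define

$$\mu_i(x)=\max\{\mu(x),\ \mu^*+r-\mathcal D(x,y_i)\}.\tag{12}$$

Since $\mu$ is $\frac12$-Lipschitz, this changes $\mu$ by at most $3r$, and only on the open ball $A_i$ of radius $6r$ about $y_i$. These balls are disjoint. Under $\mu_i$, arms outside $A_i$ have gap at least $r$.

An arm of gap at most $2u$ under $\mu_i$ either has gap at most $2u$ under $\mu$ or lies within $2u$ of $y_i$. Thus (12) increases each $N_y(u)$ by $O(1)$.

Fix $t\le T$ with $t-1\le\sqrt n/(48r)$. Modify the policy to measure its arm register just before query $t$ and then halt. For uniform $i$, the outcome lies in $A_i$ with probability at most $1/n$ under $\mu$. By Lemma C.1, replacing $\mu$ with $\mu_i$ changes this probability by at most

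$$\big(12r(t-1)/\sqrt n\big)^{1/2}\le\tfrac12.$$

Round $t$ therefore costs at least $r/4$ on average over $i$. Summing gives regret at least $\frac14\min\{rT,\sqrt n/48\}$ for some $i$.

For the minimax claim, fix a compact $d$-regular set $F\subseteq[0,1]^{d_c}$. This means that $F$ carries a measure giving mass $\Theta(u^d)$ to every ball of radius $u\le1$ centered in $F$. A product of self-similar Cantor sets works, as does the cube when $d=d_c$. The function

$$\mu(x)=\tfrac12-\min\{\tfrac14,\tfrac12\operatorname{dist}(x,F)\}$$

has $N_y(u)=\Theta(u^{-d})$, and so $\Phi_\mu(T)=\Theta(T^{d/(d+2)})$. ∎

### C.3 The Cost of Excluding Poor Arms

Theorems 6.2 and 6.3 follow from one proposition. Informally, a learner must either identify the poor cells or keep paying for them while it searches for a hidden peak.

Take $N$ disjoint *cells* $B_1,\dots,B_N\subseteq X$, each containing $m$ disjoint *sites*, with $Nm\ge16$. Fix levels $0\le u_0<\dots<u_J=s$ with $J\ge1$, and $r>0$ with $u_0\le r\le s$. Assume there are instances with these properties.

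- **Null instances.** For each $z\in\{0,\dots,J\}^N$, every arm of $B_i$ has gap at least $u_{z_i}$ under $\mu_z$. Changing $z_i$ changes $\mu_z$ only on $B_i$, and by at most $s$.
- **Planted instances.** If $z_i=0$ and $A$ is a site of $B_i$, then $\mu_{z,A}$ differs from $\mu_z$ only on $A$, and by at most $2r$. Under it, every arm outside $A$ has gap at least $r$.

The *null prior* draws the $z_i$ independently from positive probabilities $\pi_0,\dots,\pi_J$, with $\pi_0\ge1/2$. The *planted prior* then chooses a uniform cell $i$, sets $z_i=0$, and plants at a uniform site of that cell. Put

$$
H=\min\left\{\frac{s\sqrt{Nm}}r,\ \ \min_{0\le j<J}\frac Ns\max\Big\{\pi_{j+1}u_{j+1},\sqrt{\pi_{j+1}u_ju_{j+1}}\Big\}\right\}.
$$

**Proposition C.2.** *If a policy has $\mathbb E R^{\max}(T)\le R:=2^{-15}H/J^4$ under the null prior, then it has $\mathbb E R^{\max}(T)\ge rT/4$ under the planted prior.*

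*Proof.* Fix a cell $i$. A round whose slate meets $B_i$ has *type* $j$ if $j$ is the largest $z_{i'}$ among the other cells that the slate meets. Its type is 0 if there are no others. Types do not depend on $z_i$, which lets us use Lemma C.1 when $z_i$ changes.

Let $n_j$ count the rounds of type $j$, and let $M_j=M_j(B_i)\le n_j$. Write $\mathbb P_a$ and $\mathbb E_a$ for the experiment in which $i$ is uniform, $z_i=a$, and the other coordinates follow the prior.

**Step 1: consequences of low regret.** We claim that

$$
\mathbb E_{j+1}n_j\le\frac R{N\pi_{j+1}u_{j+1}}\quad(j<J),\qquad
u_j\,\mathbb E_aM_j\le\frac R{N\pi_a},\qquad
\mathbb E_0n_J\le\frac{2R}s.\tag{13}
$$

For the first bound, suppose $z_i=j+1$ and a round has type $j$. Then $i$ is the unique highest-level cell met by the slate. The round is counted for only one $i$, and it costs at least $u_{j+1}$. Sum over $i$ and take expectations.

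For the second, a round of type $j$ costs at least $u_j$, and $\sum_iq_t(B_i)\le1$. For the third, a round of type $J$ costs at least $s$, and $\pi_0\ge1/2$.

Set $\Lambda=24J$ and define the quotas

$$\nu_j=\frac{\Lambda R}{N\pi_{j+1}u_{j+1}}\quad(j<J),\qquad \nu_J=\frac{\Lambda R}s.$$

To *enforce* quota $j$ is to halt before a round that would make $n_j>\nu_j$. Halting preserves (13). If quota $l<J$ is enforced, then under any second law $\mathbb E'$,

$$
s\sqrt{\mathbb E_0M_l\;\mathbb E'M_l}\le s\min\left\{\nu_l,\sqrt{\frac{2R\nu_l}{Nu_l}}\right\}\le\frac{\Lambda R}H.\tag{14}
$$

When $u_l=0$, only the first entry of the minimum is used.

**Step 2: a typical good cell respects its quotas.** Enforce the quotas $l<J$. Let $E_j$ be the event of halting at a round of type $j$. By (13) and Markov's inequality, $\mathbb P_{j+1}(E_j)\le1/\Lambda$.

The definition of $H$ gives $H\le N\sqrt{\pi_{j+1}}$. Hence (13) also gives

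$$s\sqrt{\mathbb E_0M_J\;\mathbb E_{j+1}M_J}\le\frac{\sqrt2R}{N\sqrt{\pi_{j+1}}}\le\frac{\Lambda R}H.$$

Apply Lemma C.1 to $z_i=0$ and $z_i=j+1$, with $\xi=s$. Together with (14), this yields

$$|\mathbb P_0(E_j)-\mathbb P_{j+1}(E_j)|^2\le\frac{4(J+1)\Lambda R}H\le\frac1{64J^2}.$$

Now sum over $j<J$ and use the last bound in (13). Under $\mathbb P_0$, the unhalted policy exceeds one of the $J+1$ quotas with probability at most

$$\frac J\Lambda+\frac18+\frac2\Lambda\le\frac14.$$

**Step 3: the planted site is missed.** Enforce all $J+1$ quotas, and choose a uniform site $A$ of $B_i$. Let $E$ be the event that the policy is never halted and that $S_t\subseteq A$ in at most $T/2$ rounds.

In any run, at most one of the $Nm$ sites contains the slate in more than $T/2$ rounds. Conditioning on $z_i=0$ at most doubles probabilities. Therefore

$$\mathbb P_0(E)\ge\frac34-\frac2{Nm}\ge\frac58.$$

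Let $\mathbb P_*$ denote the planted experiment. The null run and the halting rule do not depend on $A$, so $\mathbb E_0M_J(A)\le2R/(Nsm)$. The quota gives $\mathbb E_*M_J(A)\le\nu_J$. Thus

$$r\sqrt{\mathbb E_0M_J(A)\;\mathbb E_*M_J(A)}\le\frac{\sqrt{2\Lambda}\,Rr}{s\sqrt{Nm}}\le\frac{\Lambda R}H.$$

For $l<J$ the same final bound follows from (14), because $r\le s$ and $A\subseteq B_i$. Lemma C.1 with $\xi=2r$ gives

$$|\mathbb P_0(E)-\mathbb P_*(E)|^2\le\frac{8(J+1)\Lambda R}H\le\frac1{64}.$$

So $\mathbb P_*(E)\ge1/2$. On $E$, at least $T/2$ rounds cost at least $r$ each. ∎

### C.4 Analysis of Theorem 6.2

*Proof of (a).* Put $r=T^{-1/(1+\alpha_Y)}$ and $s=r^{(d+2)/(2d+2)}$. Take $J=1$, $u_0=0$ and $\pi_0=\pi_1=1/2$.

In the $d$-regular set $F$, choose a $6s$-packing $c_0,\dots,c_N$ with $N=\Theta(s^{-d})$. Let $F_i$ be the part of $F$ within distance $s$ of $c_i$. The sets $B_i=\{x:\operatorname{dist}(x,F_i)<2s\}$ are disjoint. Use $B_1,\dots,B_N$ as cells and fix $z_0=0$. Define

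$$
g(x)=\min\Big\{\tfrac14,\ \tfrac12\operatorname{dist}\Big(x,\bigcup_{i=0}^NF_i\Big)\Big\},
$$

$$
\mu_z(x)=\tfrac12-\min\Big\{\max\{g(x),s\},\ \tfrac12\operatorname{dist}\Big(x,\bigcup_{i:z_i=0}F_i\Big)\Big\}.
$$

This function is $\frac12$-Lipschitz with maximum $1/2$. Its gap is $s$ on cells with $z_i=1$ and is $g$ everywhere else. The null conditions therefore hold.

Each $F_i$ contains a $4r$-packing of a common size $m=\Theta((s/r)^d)$. Use the open $2r$-balls about these points as sites. Plant at a center $y$ by taking

$$\max\{\mu_z(x),\ \tfrac12+r-\|x-y\|_\infty\}.$$

This changes $\mu_z$ only within the site, and by at most $r$. The planted conditions hold.

For $u<1/8$, the null sublevel set $\{\Delta\le2u\}$ lies within $4u$ of $F$. Hence $N_y(u)=O(u^{-d})$. Planting adds $O(1)$, as it did in (12). All these instances thus belong to one class $\mathcal Y(d,C)$.

Finally, $H=\min\{s\sqrt{Nm}/r,\ N/2\}=\Theta(r^{-\alpha_Y})$ and $rT=r^{-\alpha_Y}=T^{\beta_Y}$. Apply Proposition C.2. ∎

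*Proof of (b).* We describe a family that is also used for Theorem 6.3. Let $d\ge1$ and $0<u_0\le r\le s=2^Ju_0$, where each of $u_0,r,s$ is within a constant factor of a negative power of $T$. Set

$$u_j=2^ju_0,\qquad N=\lceil u_0^{-d}\rceil,\qquad m=1,\qquad \pi_j=2^{-jd-1}\quad(j\ge1).$$

Then $J=O(\log T)$, and the remaining probability $\pi_0$ is at least $1/2$.

For a large enough constant $d_c$, choose $X_T\subset[0,1]^{d_c}$ to be a $2s$-packing with $N+1$ points. One point is a reference arm of mean $1/2$. Each other point is both a cell and a site, with null mean $1/2-u_{z_i}$. Planting raises its mean to $1/2+r$. Within each instance the means differ by at most $2s$, so these functions are 1-Lipschitz. The hypotheses of Proposition C.2 hold.

Since $N\pi_j\ge u_j^{-d}/2$ and $u\mapsto u^{1-d/2}$ is monotone,

$$
H\ge\frac{\sqrt N}2\min\left\{\frac sr,\ \frac{u_0^{1-d/2}}s,\ s^{-d/2}\right\}.\tag{15}
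$$

It remains to check class membership. Under either prior, Chernoff's bound shows that each level $j\ge1$ has at most $2N\pi_j=O(u_j^{-d})$ arms, except with probability $Je^{-s^{-d}/6}=o(1/T)$. The exceptions contribute $o(1)$ to expected regret. Outside them, every null instance lies in $\mathcal Z(d,C)$.

A nonexceptional planted instance satisfies

$$
N_z(u)=0\ \ (u\le r/2),\qquad N_z(u)\le N\ \ (u\le2r),\qquad N_z(u)=O(u^{-d})\ \ (u>2r).
$$

It therefore lies in $\mathcal Z(d',C)$ whenever $d'\ge d$ and $N=O(r^{-d'})$.

Now take $u_0=r=T^{-1/(1+\alpha_Z)}$ and $s=\Theta(r^{1-d/\psi(d)})$. Both priors are supported on $\mathcal Z(d,C)$ apart from the exceptions. The minimum in (15) is $\Theta(r^{-d/4})$ for $1\le d\le2$, and $\Theta(r^{-d/(d+2)})$ for $d\ge2$. Thus $H=\Omega(r^{-\alpha_Z})$, while $rT=r^{-\alpha_Z}=T^{\beta_Z}$. Apply Proposition C.2. ∎

*Proof of (c).* Use a reference arm of mean $1/2$ and $N=K-1$ singleton cells, with means defined as in (b). Take $J=1$, $u_0=0$, $s=1/4$, $\pi_0=\pi_1=1/2$ and $r=N^{-1/2}$. Then $H=N/4$ and $rT\ge N$. Apply Proposition C.2. ∎

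### C.5 Analysis of Theorem 6.3

*Proof.* Use the family from part (b) with

$$d=2,\qquad r=8T^{-0.27},\qquad u_0=r^2,\qquad s=\Theta(\sqrt r).$$

Then $N=\Theta(r^{-4})$. Apart from the negligible exceptions, the null instances lie in $\mathcal Z(2,C)$ and the planted instances lie in $\mathcal Z(4,C)$.

By assumption, the policy's regret under the planted prior is at most $T^{0.73}+o(1)$. This is less than $rT/4=2T^{0.73}$. By Proposition C.2, its regret under the null prior exceeds $2^{-15}H/J^4$.

Bound (15) gives $H=\Omega(r^{-5/2})=\Omega(T^{0.675})$. For large $T$, some instance in $\mathcal Z(2,C)$ therefore has expected regret at least $T^{0.67}$. ∎
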